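# Quasi-Polynomial Time Approximation Schemes for Quantum Partition Functions under a Spectral Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give deterministic classical algorithms that approximate the partition function of a two-local quantum Hamiltonian, on $n$ sites of fixed dimension, to within a factor $1\pm\epsilon$. If the coupling matrix has spectral norm at most $c/\log^4 n$ and the fields are at most $n^{10}$, the running time is $n^{O(\log(n/\epsilon))}$. If $r$ eigenvalues exceed this threshold in absolute value and the total strength at each site is at most $\beta$, the running time is $\exp(\mathrm{poly}(\beta,r,\log(n/\epsilon)))$. This gives a quasi-polynomial scheme at every constant temperature for all Hamiltonians with bounded fields and edge terms of norm $O(1/\Delta)$ on sufficiently good $\Delta$-regular expanders, such as Ramanujan graphs of degree at least $\log^{17}n$. Without expansion the problem is $\mathcal{NP}$-hard. The main tool is a zero-freeness theorem for complex spin systems of small spectral norm, in which the external fields move with the temperature.

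## 1 Introduction

Many hard optimization problems become easy to approximate when the instance is dense. Arora, Karger and Karpinski [AKK99] showed this by guessing a small amount of information about the solution and using it to make a quadratic objective linear. They closed by asking whether linearization can be used on non-dense instances, and whether the additive error caused by the guess can be removed.

Both questions also arise for partition functions, which sum over all solutions with exponential weights. For quantum systems, the descendants of the dense method estimate the ground energy or the logarithm of the partition function, with an error proportional to $n$ [GK12, BH16, BCGW21]. This leaves the partition function undetermined by an exponential factor. The general methods that achieve a small relative error need a high temperature, at which the absolute values of the couplings at each site have a small sum.

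For classical Ising models, that sum can be replaced by the spectral norm of the coupling matrix, and a few large eigenvalues can be guessed away [KLR22]. The gain is large, since the sum can exceed the spectral norm by a factor of order $\sqrt n$. The algorithm is a Markov chain, however, and needs nonnegative weights. The weights that arise from a general quantum Hamiltonian are complex.

This paper proves a quantum counterpart, in quasi-polynomial time and with a polylogarithmic loss in the spectral threshold. It covers sparse expanders at temperatures far below their phase transitions, and it makes no assumption on the signs, symmetry or randomness of the couplings.

### 1.1 Applicable Hamiltonians

Fix a dimension $q\ge2$ and let $p=q^2-1$. Fix a basis $\sigma^1,\dots,\sigma^p$ of the traceless Hermitian $q\times q$ matrices, each of norm at most 1. Constants may depend on these choices. Up to a multiple of the identity, a two-local Hamiltonian on $n\ge2$ sites is

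$$H=\sum_{i,a}h_{ia}\sigma_i^a+\frac12\sum_{i\ne j}\sum_{a,b}J_{ia,jb}\,\sigma_i^a\sigma_j^b .$$

The *fields* $h_{ia}$ are real. The *coupling matrix* $J$ is real and symmetric, with zero diagonal blocks. The *partition function* is $Z=\operatorname{Tr}e^H$; the inverse temperature is absorbed into $H$. Classical constraint systems such as MAX-CUT are the case of diagonal $H$.

**Definition 1.1.** The *strength* of $H$ is the least $\beta\ge1$ with $|h_{ia}|+\sum_{j,b}|J_{ia,jb}|\le\beta$ for all $i,a$. Put $\delta=c/\log^4n$, where $c>0$ is a sufficiently small constant. An eigenvalue of $J$ is *large* if its absolute value exceeds $\delta$.

Running times count operations on real numbers, including exponentials and logarithms. Diagonalizing a Hermitian matrix is charged polynomially in its dimension. Throughout, $0<\epsilon<1$ and $\|\cdot\|$ is the spectral norm.

**Theorem 1.2.** *If $\|J\|\le\delta$ and all $|h_{ia}|\le n^{10}$, then $Z$ can be computed deterministically to within a factor $1\pm\epsilon$ in time $n^{O(\log(n/\epsilon))}$.*

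**Theorem 1.3.** *If $H$ has strength $\beta$ and $J$ has $r$ large eigenvalues, then $Z$ can be computed deterministically to within a factor $1\pm\epsilon$ in time $\exp(\mathrm{poly}(\beta,r,\log(n/\epsilon)))$.*

The number $r$ can be bounded in terms of $\beta$ and the interaction graph.

**Theorem 1.4.** *Let $A$ be a symmetric nonnegative matrix with row sums at most 1, such as the normalized adjacency matrix of a regular graph. Let*

$$H=\sum_iH_i+\sum_{i<j}A_{ij}H_{ij},$$

*where the $H_i$ and $H_{ij}$ are arbitrary Hermitian one-site and two-site operators of norm at most $\beta$, with $\beta\ge1$. Let $k$ be the number of eigenvalues of $A$ above $c'/(\beta^2\log^8n)$, for a small constant $c'>0$. Then $Z$ can be computed deterministically to within a factor $1\pm\epsilon$ in time $\exp(\mathrm{poly}(\beta,k,\log(n/\epsilon)))$.*

For fixed $\beta$ and large $n$, a connected Ramanujan graph of degree at least $\log^{17}n$ has $k=1$.

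*Remark.* We do not obtain polynomial time, a constant spectral threshold, or constant degree. The threshold is optimal up to the polylogarithmic factor unless $\mathcal{NP}$ has quasi-polynomial algorithms (Section 7).

### 1.2 Our Methods

Theorem 1.2 uses Barvinok's method [Bar16]. We multiply the couplings by a complex parameter $t$, show that the partition function has no zeros in a disc, and truncate the Taylor series of its logarithm. With fixed fields, a small spectral norm does not exclude zeros. We therefore use *centering*: the fields vary with $t$ so as to cancel the average force on each site. We then prove zero-freeness by fixing spins one at a time, always choosing the spin whose effective field has drifted furthest.

Theorem 1.3 uses *linearization*. We guess the values of the $r$ observables that correspond to the large eigenvalues. These observables need not commute with each other or with $H$, so enforcing the guess changes the partition function. We show that the change can be undone by extrapolating in the strength with which the guess is enforced.

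### 1.3 Bounded Spin Systems

Let $W$ be a complex coordinate space of finite dimension, with bilinear form $x\cdot y$ and Euclidean norm $|x|$. Let $V=\{1,\dots,n\}$.

**Definition 1.5.** A *bounded spin* is a complex measure on the unit ball of $W$ with total mass 1 and total variation at most 2. A *bounded spin system* consists of bounded spins $\nu_1,\dots,\nu_n$ and a symmetric matrix $Q$ on $W^V$ with zero diagonal blocks. For $U\subseteq V$, $t\in\mathbb C$ and $u\in W^U$, put

$$Z_U(t,u)=\int\exp\Big(u\cdot x+\frac t2\,x\cdot Qx\Big)\prod_{i\in U}\nu_i(dx_i),$$

where $Q$ is restricted to $U$.

**Theorem 1.6.** *There is an absolute constant $c_0>0$ such that the following holds whenever $\|Q\|\le c_0/\log^2n$. There is an explicit polynomial curve $u(t)$ of degree $O(\log n)$, with $u(0)=0$, such that $Z_V(t,u(t))\ne0$ and $|\log Z_V(t,u(t))|=O(n)$ for $|t|\le2$. Moreover, the Hessian of $\log Z_V(1,\cdot)$ at $u(1)$ has spectral norm $O(1)$. The constants do not depend on the dimension of $W$.*

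### 1.4 Related Work

Barak, Raghavendra and Steurer [BRS11] and Guruswami and Sinop [GS11] extended dense approximation schemes to graphs with few large eigenvalues. Additive approximations of $\log Z$ appear in [Ris16, JKR19] for classical systems and in [BCGW21] for dense quantum systems. Brandão and Harrow [BH16] approximate the ground energy on graphs with few large eigenvalues.

The closest earlier result is that of Koehler, Lee and Risteski [KLR22], which builds on the spectral conditions of [BB19, EKZ22]. Their algorithm is randomized and restricted to classical Ising models. There it has a constant threshold and a better running time than ours. We follow their plan of using a grid for positive eigenvalues and recentering for negative ones. See [Nar26, Yi26] for further classical results.

Relative approximations for quantum systems are known at high temperature [HMS20, MH21, PZC26], including by quantum algorithms [Ber26]. They are also known for stable perturbations of classical models at low temperature [HM23]. The algorithms of [BHL+25, SZ26] go beyond the row sum condition for mean-field models with random couplings. We know of no earlier relative approximation for general noncommuting couplings under a worst-case spectral condition.

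Several ingredients are borrowed. Centering leads to the expansion of Plefka [Ple82, GY91], whose terms we bound by the method of Mingo and Speicher [MS12]. Our order for fixing spins is the greedy rule for the cup game of Dietz and Sleator [DS87]. Section 4 uses the standard dyadic factorization of a triangular matrix (see [KP70]). Section 5 uses complex rotations as in [MS77, KT92].

### 1.5 Organization

Section 2 gives an overview. Section 3 proves Theorem 1.6, Section 4 proves Theorem 1.2, and Section 5 proves Theorem 1.3. Section 6 contains the applications, including Theorem 1.4, and Section 7 the hardness result.

## 2 An Overview of the Techniques

Consider a uniform $\pm1$ spin, coupled with strength $\eta/\sqrt n$ to $n$ spins that are frozen at $+1$. The spectral norm is $\eta$. The partition function is $\cosh(t\eta\sqrt n)$, which has a zero at distance $O(1/(\eta\sqrt n))$ from the origin. This zero is caused by the average force on the central spin, and the field $-t\eta\sqrt n$ removes it.

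In general we write the field as $u=w-tQm$. Here $m$ approximates the mean of the spins, and $w$ is the *effective field*. The proof has three steps.

1. We construct an approximation to $\log Z_U$ from diagrams without bridges. These diagrams are controlled by the spectral norm alone (Sections 3.1 and 3.2).
2. We fix one spin. As long as the effective fields are small, the relative error of the approximation is essentially no larger than its worst value in the remaining system (Section 3.3).
3. Fixing $k$ spins moves the effective fields by $O(\|Q\|\sqrt k)$ in Euclidean norm. This motion could accumulate at a single site. It does not if we always fix the spin with the largest effective field (Section 3.4).

For the quantum part we need three standard inequalities. Write $\operatorname{Re}X=(X+X^*)/2$ and $\langle X\rangle_H=\operatorname{Tr}(Xe^H)/\operatorname{Tr}e^H$. For arbitrary matrices $X_\tau,D_\tau,X$ and Hermitian $H,H'$,

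$$\Big|\operatorname{Tr}\prod_{\tau=1}^Le^{X_\tau/L}D_\tau\Big|\le\prod_{\tau=1}^L\|D_\tau\|\,\big(\operatorname{Tr}e^{\operatorname{Re}X_\tau}\big)^{1/L},\tag{1}$$

$$\|e^{H+X}-e^H\|_{\rm tr}\le(e^{\|X\|}-1)\operatorname{Tr}e^H,\tag{2}$$

$$\operatorname{Tr}e^{H+H'}\ge e^{\langle H'\rangle_H}\operatorname{Tr}e^H.\tag{3}$$

The first is Hölder's inequality together with [Bha97, Theorem IX.3.1], which bounds each unitarily invariant norm of $e^X$ by that of $e^{\operatorname{Re}X}$. The second follows from the Dyson series. The third is the Peierls–Bogoliubov inequality.

## 3 Approximating Bounded Spin Systems

Let $\eta=\|Q\|\le c_0/\log^2n$, with $c_0$ sufficiently small. For $w\in W^U$, let $|w|_1,|w|_2,|w|_\infty$ be the corresponding norms of the sequence $(|w_i|)_{i\in U}$.

### 3.1 A Diagram Expansion

Let $\Lambda_i(w_i)=\int e^{w_i\cdot x}\nu_i(dx)$. If $|w_i|\le1/5$, then $|\Lambda_i(w_i)-1|<1/2$. So $|\log\Lambda_i(w_i)|\le1$, and the tilted measure $e^{w_i\cdot x}\nu_i/\Lambda_i(w_i)$ has total variation at most 5.

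A *diagram of order $k$* is a partition $\pi$ of the $2k$ ends of $k$ labeled, oriented edges. Its blocks are the vertices of a multigraph. To define $\mathrm{val}_U(\pi,w)$, label the vertices by sites in $U$, not necessarily distinct. Place the tensor $\nabla^s\log\Lambda_i(w_i)$ at each vertex of degree $s$ and label $i$. Contract along each edge with the corresponding block of $Q$, and sum over all labelings. The standard formula for cumulants of products gives, as a power series in $t$,

$$\log Z_U(t,w)=\sum_{i\in U}\log\Lambda_i(w_i)+\sum_{k\ge1}\frac{t^k}{2^kk!}\sum_{\substack{\pi\text{ of order }k\\ \text{connected}}}\mathrm{val}_U(\pi,w).$$

Let $\Gamma_U^\infty$ be this series with every diagram that has a bridge deleted. Let $\Gamma_U$ be its truncation at order $d=\lceil\log_2n\rceil+8$. Suppressing $t$, define

$$m_U=\nabla\Gamma_U,\qquad u_U(w)=w-tQm_U(w),\qquad F_U=\Gamma_U-\frac t2\,m_U\cdot Qm_U,$$

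$$G_U(w)=Z_U(t,u_U(w))\,e^{-F_U(w)}.$$

Our goal is to show that $G_V$ is close to 1. The first lemma is the usual resummation of trees.

**Lemma 3.1.** *The function $G_U-1$ vanishes to order at least $d+1$ at $t=0$.*

*Proof.* Work with formal series and let $m=\nabla\log Z_U(t,u)$. Deleting the bridges of a connected diagram leaves bridgeless pieces, possibly single vertices, which the bridges join into a tree.

A diagram with a marked piece is obtained from that piece by attaching any number of bridges, each leading to a connected diagram. Attaching an edge to a vertex differentiates its tensor. By Taylor's formula, the diagrams with a marked piece therefore sum to $\Gamma^\infty_U(u+tQm)$. The same argument for diagrams with one free edge end gives $m=\nabla\Gamma_U^\infty(u+tQm)$. The diagrams with a marked bridge sum to $\frac t2m\cdot Qm$. There is one more piece than there are bridges, so

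$$\log Z_U(t,u)=\Gamma_U^\infty(u+tQm)-\frac t2\,m\cdot Qm.$$

The substitution $w=u+tQm$ has formal inverse $u=w-tQ\nabla\Gamma_U^\infty(w)$. Thus $G_U$ would be identically 1 without the truncation, which affects only orders above $d$. □

### 3.2 Bounding the Diagrams

The next lemma is a rooted form of the bound in [MS12].

**Lemma 3.2.** *Take a connected bridgeless multigraph. Give each edge a matrix indexed by $U\times U$ of norm at most 1, and each vertex a weight function on $U$ bounded by 1. Fix the label of one vertex, the root. Then the sum, over the other labels, of the product of all edge entries and vertex weights has absolute value at most 1.*

*Proof.* First suppose that there are no loops or cut vertices. Choose an edge from the root to a vertex $v$. By $st$-numbering [LEC67], we can order the vertices with the root first and $v$ last, so that every other vertex has an earlier and a later neighbor. Direct the chosen edge toward the root and all other edges forward. Every vertex now has an incoming and an outgoing edge.

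Evaluate the sum by sweeping through this order, with one copy of $\mathbb C^U$ for each open edge. The root supplies a vector of norm at most 1. Each edge applies its matrix or the transpose. A vertex with weight $\omega$ maps $e_i^{\otimes\rm in}$ to $\omega(i)e_i^{\otimes\rm out}$ and kills the other basis vectors. These maps are contractions, and the sum is a coordinate of the final vector.

In general, sum out a loop, or a leaf block away from the root, with the label of its attachment vertex fixed. This gives a new weight at that vertex, bounded by 1. Repeat. □

**Lemma 3.3.** *Let $K=800$. For $|t|\le4$, $|w|_\infty\le1/10$ and $i\in U$,*

$$|\Gamma_U-\Gamma_{U\setminus i}|\le2,\qquad |m_U-m_{U\setminus i}|_1\le K,\qquad\|\nabla^2\Gamma_U\|\le K,$$

*where the $i$th component of $m_{U\setminus i}$ is zero. In particular, $|m_U|_\infty\le K$.*

*Proof.* We prove the first bound on the larger set $|w|_\infty\le1/5$. Take a bridgeless diagram of order $k$. Only labelings that use $i$ contribute to the difference. Group them by the first vertex labeled $i$, which gives at most $2k$ rooted sums.

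Expand each cumulant tensor of order $s$ into tensor products of moments of the tilted measure. The absolute values of the coefficients sum to at most $2^ss!$. Each moment at site $j$ has the form $\mathbb E[\alpha_jX_j^{\otimes s'}]$, for random variables with $|\alpha_j|\le5$ and $|X_j|\le1$. Use an independent copy of the family $(\alpha_j,X_j)_j$ for each moment factor, and condition on all copies. Each edge then carries a scalar matrix $(X_j\cdot Q_{jl}X'_l)_{j,l}$ of norm at most $\eta$. Lemma 3.2 bounds the resulting rooted sum by $5^{2k}\eta^k$.

Since $\sum_\pi\prod_{B\in\pi}2^{|B|}|B|!\le16^k(2k)!$, the diagrams of order $k$ contribute at most $(Ck\eta)^k$ for an absolute constant $C$. The sum over $k\le d$ is at most 1. Adding $|\log\Lambda_i|\le1$ proves the first bound.

Cauchy's estimate and duality give $|m_U-m_{U\setminus i}|_1\le40$ for $|w|_\infty\le3/20$. A second application shows that $B=\nabla^2\Gamma_U$ has norm at most 800 with respect to $|\cdot|_\infty$ when $|w|_\infty\le1/10$. As $B$ is symmetric, the same holds for $B^*=\overline B$. So the spectral radius of $B^*B$ is at most $800^2$. □

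### 3.3 Fixing One Spin

Let $|w|_\infty\le1/20$, $|t|\le4$ and $i\in U$. Put $U'=U\setminus i$ and $w^\circ=w|_{U'}$. Suppose spin $i$ is fixed to a value $x$, where we allow $|x|\le100$. The new effective field $w'=w'(x)\in W^{U'}$ is defined by

$$w'=w^\circ+t(Qv)|_{U'},\qquad v=\big(x,m_{U'}(w')\big)-m_U(w).\tag{4}$$

On the ball $|w'-w^\circ|_2\le1/20$, Lemma 3.3 gives $|v|_2\le4K$, and the right side of (4) is $4\eta K$-Lipschitz in $w'$. So there is a unique solution in this ball. It is holomorphic in $(t,x)$, and $|w'-w^\circ|_2\le16\eta K$. Equation (4) says that

$$u_{U'}(w')=u_U(w)|_{U'}+tQ_{U',i}\,x.$$

Integrating over spin $i$ therefore gives

$$G_U(w)=\int e^{\Phi(x)}\,G_{U'}(w'(x))\,\nu_i(dx),\qquad\Phi(x)=u_U(w)_i\cdot x+F_{U'}(w')-F_U(w).\tag{5}$$

**Lemma 3.4.** *For $|t|\le2$ and $|w|_\infty\le1/20$,*

$$|G_U(w)-1|\le\frac1{10n}+\Big(1+\frac1{10n}\Big)\sup_{|x|\le100}|G_{U'}(w'(x))-1|.$$

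*Proof.* Substituting (4) and using $Q_{ii}=0$, we find

$$\Phi=w_i\cdot x+\big[\Gamma_{U'}(w^\circ)-\Gamma_U(w)\big]+\frac t2\,v\cdot Qv+\big[\Gamma_{U'}(w')-\Gamma_{U'}(w^\circ)-m_{U'}(w')\cdot(w'-w^\circ)\big].$$

The four terms are bounded by $1/20$, $2$, $O(\eta)$ and $O(\eta^2)$ when $|x|\le1$ and $|t|\le4$. Hence the measure $e^\Phi\nu_i$ has total variation at most $2e^3<41$.

Let $a(t)$ be its total mass. By (5) and Lemma 3.1, the function $a(t)-1$ vanishes to order at least $d+1$ at 0. Schwarz's lemma gives $|a(t)-1|\le42\cdot2^{-d-1}\le1/(10n)$ for $|t|\le2$.

Now let $f(x)=G_{U'}(w'(x))-1$, and let $S$ be the supremum of $|f|$ on $|x|\le100$. The Borel–Carathéodory inequality, applied on complex lines through 0, gives $|f(x)-f(0)|\le\frac2{99}(S-|f(0)|)$ for $|x|\le1$. Therefore

$$\Big|\int fe^\Phi\,d\nu_i\Big|\le|a|\,|f(0)|+\frac{82}{99}\big(S-|f(0)|\big)\le\max(|a|,1)\,S.$$

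By (5), $G_U(w)-1$ is this integral plus $a-1$. □

### 3.4 Choosing the Order

Fix $t$ with $|t|\le2$. Start from $U_0=V$ and any $w^0$ with $|w^0|_\infty\le1/40$. At step $s$, choose $i_s\in U_s$ to maximize $|w^s_i|$. Fix that spin to an arbitrary value of norm at most 100, and obtain $U_{s+1}$ and $w^{s+1}$ from (4).

**Lemma 3.5.** *Whatever values are chosen, $|w^s|_\infty\le1/20$ at every step.*

*Proof.* Suppose this holds before step $T<n$. Then $w^T$ is defined and $|w^T|_\infty\le1/10$. For $s\le T$, let $X^s\in W^V$ equal $m_{U_s}(w^s)$ on $U_s$, and the chosen values elsewhere. Put $y^s=w^0+tQ(X^s-X^0)$. By (4), $y^s$ agrees with $w^s$ on $U_s$.

Compare steps $s$ and $s+k$. The $k$ newly fixed sites contribute $O(\sqrt k)$ to $|X^{s+k}-X^s|_2$. On the remaining sites, first delete those $k$ sites while holding the effective field at $w^s$. By Lemma 3.3, this changes $m$ by at most $Kk$ in $|\cdot|_1$ and $2K$ in $|\cdot|_\infty$, hence by $O(\sqrt k)$ in $|\cdot|_2$. Then move the effective field to $w^{s+k}$. This changes $m$ by at most $2\eta K|X^{s+k}-X^s|_2$. It follows that $|X^{s+k}-X^s|_2=O(\sqrt k)$, and so

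$$|y^{s+k}-y^s|_2=O(\eta\sqrt k).\tag{6}$$

For an interval $I$ of at most $2k$ steps, let $o_j=\max_{s,s'\in I}|y_j^s-y_j^{s'}|$. Each such difference is a sum of increments over dyadic subintervals, at most two of each length. By (6), the squared increments of one length, summed over all subintervals and sites, total $O(\eta^2k)$. Hence, as in the Rademacher–Menshov inequality,

$$\Big(\sum_jo_j^2\Big)^{1/2}=O(\eta\sqrt k\log n).$$

Let $I'$ be the last $k$ of the steps $0,\dots,T$. Let $I$ be the last $2k$, or all of them if there are fewer. The $k$ sites $i_{s'}$ with $s'\in I'$ are distinct, so one of them, $j=i_{s'}$, has $o_j=O(\eta\log n)$. This site is present at every step $s\in I\setminus I'$, so

$$|w^s|_\infty\ge|y_j^s|\ge|y_j^{s'}|-o_j=|w^{s'}|_\infty-o_j.$$

Thus passing from $I'$ to $I$ lowers the minimum of $|w^s|_\infty$ by $O(\eta\log n)$. Starting from $k=1$ and doubling, we get $|w^T|_\infty\le|w^0|_\infty+O(\eta\log^2n)\le1/20$. □

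### 3.5 Proof of Theorem 1.6

Apply Lemma 3.4 along the process of Lemma 3.5. Since $G_\emptyset=1$,

$$|G_V(w)-1|\le\Big(1+\frac1{10n}\Big)^n-1<\frac12\qquad\text{for }|t|\le2,\ |w|_\infty\le\frac1{40}.$$

Take $u(t)=u_V(0)=-tQm_V(0)$. Then $Z_V(t,u(t))=e^{F_V(0)}G_V(0)\ne0$, and $|F_V(0)|=O(n)$ by Lemma 3.3.

For the Hessian, put $t=1$ and let $|z|_2\le1/80$. By contraction, the equation $w=z+Q(m_V(w)-m_V(0))$ has a holomorphic solution with $|w|_2\le1/40$. It satisfies $u_V(w)=u(1)+z$. Taylor's formula and Lemma 3.3 give $F_V(w)-F_V(0)=m_V(0)\cdot z+O(1)$. So $\log Z_V(1,u(1)+z)$ is within $O(1)$ of an affine function on this ball. Cauchy's estimate bounds its Hessian. □

## 4 Hamiltonians of Small Spectral Norm

In this section we assume only that $\|J\|\le4\delta$ and $|h_{ia}|\le n^{10}$; Section 5 needs the factor 4. We may assume that $n$ is large and $\epsilon\ge2^{-n}$, since otherwise we can diagonalize $H$.

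### 4.1 Discretizing the Exponential

Group $H$ into one term for each site and one for each pair. Their norms sum to at most $n^{12}$. Let $N(y)$ be the sum, over all families of terms with pairwise disjoint supports, of the product of the terms times $y^{\text{size of the family}}$. Put $Z_L=\operatorname{Tr}N(1/L)^L$.

For complex $|y|\le n^{-25}$ we have $y^{-1}\log N(y)=H+O(|y|n^{24})$. So $\zeta(y)=\operatorname{Tr}\exp(y^{-1}\log N(y))$ is holomorphic, and $|\zeta|\le2Z$ by (2). Also $\zeta(0)=Z$ and $\zeta(1/L)=Z_L$.

Interpolate $\zeta$ at $y=1/(ln^{30})$ for $l=1,\dots,k$, where $k=\lceil\log(n/\epsilon)\rceil$. The Lagrange weights for evaluation at 0 have absolute values $l^{k-1}/((l-1)!(k-l)!)$, which sum to at most $(2e)^k$. They reproduce the Taylor polynomial of degree $k-1$, so the error is at most $4Z(2en^{-5})^k$. It therefore suffices to compute $Z_L$ to relative error $(\epsilon/n)^{O(1)}$, for $n^{30}\le L\le n^{32}$.

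For $g\in\mathbb R^p$ and $z(0),\dots,z(L-1)\in\mathbb C^p$, define

$$\Psi_g(z)=\operatorname{Tr}\prod_{\tau=0}^{L-1}\Big(I+\frac{g\cdot\sigma}L+z(\tau)\cdot\sigma\Big).$$

Each factor is affine in $z(\tau)$, so

$$Z_L=\exp\Big(\frac1{2L}\sum_\tau\partial_{z(\tau)}\cdot J\,\partial_{z(\tau)}\Big)\prod_i\Psi_{h_i}(z_i)\,\Big|_{z=0}.\tag{7}$$

### 4.2 Replacing Quantum Sites by Bounded Spins

**Lemma 4.1.** *Let $\ell=\lceil\log_2L\rceil$ and $\rho=2pq\ell$. Suppose $\|g\cdot\sigma\|\le L/2$. There is a complex measure of mass 1 and total variation at most 2, supported on paths $\xi$ with $|\xi(\tau)|\le\rho$ for all $\tau$, under which $e^{z\cdot\xi}$ integrates to $\Psi_g(z)/\Psi_g(0)$ for all $z$.*

*Proof.* Work in an eigenbasis of $I+g\cdot\sigma/L$. Its eigenvalues are positive and the largest is at least 1. Let $\gamma_1,\dots,\gamma_q\in(0,1]$ be their ratios to the largest. The degree $k$ part of $\Psi_g(z)/\Psi_g(0)$ is a combination, with coefficients bounded by 1, of at most $(pq)^k$ sums of the form

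$$\sum_{\tau_1<\dots<\tau_k}\gamma_{s_0}^{\tau_1}\gamma_{s_0}^{L-1-\tau_k}\prod_{l<k}\gamma_{s_l}^{\tau_{l+1}-\tau_l-1}\prod_{l\le k}z_{a_l}(\tau_l).$$

Write the times in binary. Fix, for each $l<k$, the first digit $d_l$ at which $\tau_l$ and $\tau_{l+1}$ differ. There are $\ell^{k-1}$ choices.

We now separate the variables. The condition on $\tau_l,\tau_{l+1}$ is that their digits in position $d_l$ are 0 and 1, and their prefixes before that position agree. Assign independent random signs to the prefixes, separately for each $l$. The indicator of agreement is the expected product of the two signs. Let $\tau^*$ be the time given by the common prefix followed by $10\cdots0$. It can be read off from either $\tau_l$ or $\tau_{l+1}$, and

$$\gamma^{\tau_{l+1}-\tau_l-1}=\gamma^{\tau^*-\tau_l-1}\,\gamma^{\tau_{l+1}-\tau^*},$$

with both factors at most 1.

For $l<l'$, the times $\tau_l$ and $\tau_{l'}$ necessarily have digits 0 and 1 in position $\min(d_l,\dots,d_{l'-1})$. Imposing these conditions changes nothing, and confines the $k$ times to disjoint sets.

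Thus the degree $k$ part is a combination, of total absolute weight at most $(pq\ell)^k$, of products $\prod_{l\le k}(z\cdot f_l)$. Here $|f_l(\tau)|\le1$ and the $f_l$ have disjoint supports in time. For independent uniform points $\omega_l$ on the unit circle,

$$\prod_l(z\cdot f_l)=\rho^{-k}\,\mathbb E\Big[\overline{\omega_1\cdots\omega_k}\,\exp\Big(z\cdot\rho\sum_l\omega_lf_l\Big)\Big].$$

So the degree $k$ part is represented by a measure of total variation at most $2^{-k}$. Sum over $k\ge1$ and add a unit mass at 0. □

Given fields $g_1,\dots,g_n$, take the spin at site $i$ to be

$$x_i=\frac1{2\rho}\Big(\frac{\xi_i}{\sqrt L},\ \xi_i(0)\Big),$$

which lies in the unit ball. Let $Q$ act as $4\rho^2J\otimes I_L$ on the first group of coordinates and as zero on the second. The second group is used only in Section 4.4. Since $\rho=O(\log n)$, Theorem 1.6 applies if $c$ is small enough.

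By (7), $Z_V(1,0)\prod_i\Psi_{g_i}(0)$ is the value of $Z_L$ at the fields $g$. Changing $g$ to $g+g'$ is equivalent, up to normalization, to applying the field $2\rho g'/\sqrt L$ at every time $\tau$. That field has Euclidean norm $2\rho|g'|_2$.

### 4.3 Proof of Theorem 1.2

We must choose $g$ so that the curve $u(t)$ ends at the given fields $h$. Let $\mu(g)$ be the gradient, with respect to $g$, of $\Gamma_V(0)+\sum_i\log\Psi_{g_i}(0)$ at $t=1$. It is real, because complex conjugation of $\Psi_g$ amounts to conjugating $z$ and reversing time.

The diagrams are invariant under cyclic shifts of time. So $u(1)=-Qm_V(0)$ is constant in time, and it is equivalent to the change of fields $-J\mu(g)$. We therefore need

$$g=h+J\mu(g).$$

By Lemma 3.3, $|\mu_i|\le2\rho K$ and $\mu$ is $4\rho^2K$-Lipschitz. So the right side maps the ball $|g-h|_2\le\sqrt n$ to itself and contracts by a factor at most $1/2$. After $O(\log(n/\epsilon))$ iterations we have $g$ such that $h'=g-J\mu(g)$ is within $(\epsilon/n)^{O(1)}$ of $h$. Replacing $h$ by $h'$ changes $L\log N(1/L)$ by $O(|h-h'|_1)$, which is harmless by (2). Each iteration sums diagrams of order $O(\log n)$ over all sites and times, and takes time $n^{O(\log n)}$.

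It remains to compute $Z_V(1,u(1))$. By Theorem 1.6, the Taylor series of $\log Z_V(t,u(t))$ may be truncated at order $k=O(\log(n/\epsilon))$. The first $k$ coefficients of $Z_V(t,u(t))$ involve only the coefficients of $\prod_i\Psi_{g_i}$ of degree at most $2k$. There are $(npL)^{O(k)}$ of these, and each is a product of traces of $q\times q$ matrices. The total time is $n^{O(\log(n/\epsilon))}$. □

### 4.4 A Variance Bound

**Lemma 4.2.** *Under the assumptions of this section, let $M=\sum_{i,a}v_{ia}\sigma_i^a$ for a real unit vector $v$. Then $\langle M^2\rangle_H-\langle M\rangle_H^2=O(\log^2n)$.*

*Proof.* Take $L=n^{30}$ and the exact fixed point $g$. Let $Z_L(s)$ be the expression (7) evaluated at $z_i(0)=sv_i$, with $z_i(\tau)=0$ for $\tau>0$. This is a field of norm $2\rho|s|$ on the second group of coordinates. By Theorem 1.6, $(\log Z_L)''(0)=O(\rho^2)$.

On the other hand, $Z_L(s)=\operatorname{Tr}(N_sN(1/L)^{L-1})$. Here $N_s$ is defined like $N(1/L)$, with a factor $I+sv_i\cdot\sigma_i$ on each uncovered site. Its first two derivatives at 0 are $M$ and $M^2-\sum_i(v_i\cdot\sigma_i)^2$, up to errors $O(n^{-6})$. Also $N(1/L)^{L-1}=\exp(H+O(n^{-6}))$. Since $\|M\|\le\sqrt{pn}$, inequality (2) shows that $(\log Z_L)''(0)$ differs from the variance by $O(1)$. □

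## 5 Large Eigenvalues

Let $\lambda_1,\dots,\lambda_r$ be the large eigenvalues of $J$, with orthonormal eigenvectors $v_1,\dots,v_r$. We have $|\lambda_k|\le\beta$. Put

$$M_k=\sum_{i,a}v_{k,ia}\sigma_i^a,\qquad P=\beta+r+\log(n/\epsilon).$$

We may assume that $n$ is large and that $P$ is at most a small fixed power of $n$; otherwise diagonalization takes time $\exp(\mathrm{poly}(P))$. By Theorem 1.2 we may also assume $r\ge1$.

For a guess $z\in\mathbb R^r$ and a penalty $\kappa$ with $\operatorname{Re}\kappa>0$, define

$$H_{\kappa,z}=H-\frac\kappa2\sum_k(M_k-z_k)^2,\qquad Y(\kappa)=\Big(\frac\kappa{2\pi}\Big)^{r/2}\int_{\mathbb R^r}\operatorname{Tr}e^{H_{\kappa,z}}\,dz.$$

If all the operators commuted, $Y(\kappa)$ would equal $Z$. We first show how to recover $Z$ from the values of $Y$ on $[\beta,2\beta]$, and then how to compute these values.

### 5.1 Extrapolation

**Lemma 5.1.** *Let $f$ be holomorphic on the unit disc with $|f|\le1$. Let $0<\gamma\le1/2$ and $0\le x\le1-\gamma$. Then $f(x)$ can be computed to within $\epsilon$ from the values of $f$ at $x_l=\gamma l/(2k)$, $l=1,\dots,k$, where $k=O(\gamma^{-1}\log(1/(\gamma\epsilon)))$. Each value is needed to within $\frac\epsilon2(\gamma/4e)^k$.*

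*Proof.* Use Lagrange interpolation. By Hermite's contour formula, the error is at most $\gamma^{-1}\prod_l|x-x_l|/(1-x_l)\le\gamma^{-1}(1-\gamma/2)^k$. The absolute values of the weights sum to at most $(4k/\gamma)^{k-1}/(k-1)!\le(4e/\gamma)^k$. □

### 5.2 Undoing the Penalty

**Lemma 5.2.** *For $\kappa>0$,*

$$\operatorname{Tr}e^{H_{\kappa,z}}\le Z\exp\Big(-\frac\kappa2\big(|z|-\sqrt{pn}\big)_+^2\Big).\tag{8}$$

*Moreover, there are an explicit $\kappa_0=1/\mathrm{poly}(P)$ and a holomorphic function $\widetilde Y$ on $|\kappa|<\kappa_0$ such that $|\widetilde Y|\le3Z$,*

$$|\widetilde Y(0)-Z|\le e^{-P^2}Z,\qquad\text{and}\qquad|\widetilde Y(\kappa)-Y(\kappa)|\le e^{-P^2}Z\quad\text{for }1/n\le\kappa<\kappa_0.$$

*Proof.* We express the penalty as a random time-dependent field, and then remove that field by a change of basis.

*Step 1: a Gaussian representation.* Let $L=2^\ell$, and let $b_1,\dots,b_L$ be independent Gaussians in $\mathbb R^r$ with mean 0 and covariance $I/L$. Define

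$$\Theta(s)=\operatorname{Tr}\prod_{\tau=1}^Le^{H/L}e^{s\,b_\tau\cdot M},\qquad\psi(z)=\operatorname{Tr}\Big(e^{H/L}\,\mathbb E\,e^{\mathrm i\sqrt\kappa\,b_1\cdot(M-z)}\Big)^L.$$

By (1), $|\Theta(s)|\le Z$ for imaginary $s$.

We have $\|\theta\cdot M\|\le\sqrt{pn}\,|\theta|$ for $\theta\in\mathbb R^r$. Shifting the Gaussian contour by $-\mathrm i\theta$ bounds the norm of the expectation in $\psi$ by

$$\exp\Big(\frac L2|\theta|^2+\sqrt\kappa\,\big(\sqrt{pn}\,|\theta|-\theta\cdot z\big)\Big).$$

Optimizing $\theta$ and applying (1) shows that $|\psi(z)|$ is at most the right side of (8). As $L\to\infty$, $\psi(z)$ tends to $\operatorname{Tr}e^{H_{\kappa,z}}$. This proves (8).

Now let $1/n\le\kappa\le1$. For $|z|\le n^2$, the operator whose $L$th power appears in $\psi$ is $I+H_{\kappa,z}/L+O(n^{O(1)}/L^2)$. By (2), $\psi(z)$ is within $n^{O(1)}Z/L$ of its limit. Both functions obey (8) outside this ball. So for a suitable $\ell=O(P^2)$, the quantity $(\kappa/2\pi)^{r/2}\int\psi$ is within $\frac12e^{-P^2}Z$ of $Y(\kappa)$.

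Finally, $\psi(z)=\mathbb E[e^{-\mathrm i\sqrt\kappa\,z\cdot\sum b_\tau}\,\Theta(\mathrm i\sqrt\kappa)]$. Fourier inversion gives

$$\Big(\frac\kappa{2\pi}\Big)^{r/2}\int\psi(z)\,dz=\mathbb E\Big[\Theta(\mathrm i\sqrt\kappa)\ \Big|\ \sum_\tau b_\tau=0\Big].$$

From now on we condition on $\sum b_\tau=0$.

*Step 2: typical fields.* For a dyadic interval $D$ of times, let $|D|$ be its length divided by $L$. Call $b$ *good* if $|\sum_{\tau\in D}b_\tau|\le T\sqrt{|D|}$ for every such $D$. Each sum is a centered Gaussian with covariance at most $|D|I$. So for a suitable $T=O(\sqrt rP)$, the probability that $b$ is not good is at most $4Lr\,e^{-T^2/(2r)}\le\frac12e^{-P^2}$.

Set $\kappa_0=c_1/((\beta+\ell)^2T^2r)$ for a small constant $c_1$. Fix a good $b$ and a complex $s$ with $|s|^2\le\kappa_0$. Write $e^{sb_\tau\cdot M}=\bigotimes_ie^{a_{i,\tau}}$, where $a_{i,\tau}=s\sum_kb_{\tau,k}\,v_{k,i}\cdot\sigma$. Put $\alpha_i^2=p|s|^2T^2\sum_k|v_{k,i}|^2$. Then

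$$\Big\|\sum_{\tau\in D}a_{i,\tau}\Big\|\le\alpha_i\sqrt{|D|},\qquad\sum_i\alpha_i^2\le\frac{pc_1}{(\beta+\ell)^2}.$$

In particular $(2\ell+1)\alpha_i$ is small. If $D$ contains $2^j$ times, then

$$\Big\|\prod_{\tau\in D}e^{a_{i,\tau}}-I-\sum_{\tau\in D}a_{i,\tau}\Big\|\le(2j+1)\,\alpha_i^2|D|.\tag{9}$$

This follows by induction on $j$. The product over each half of $D$ is within $2\alpha_i\sqrt{|D|/2}$ of $I$, so the cross term is at most $2\alpha_i^2|D|$.

Let $R_{i,\tau}=e^{a_{i,1}}\cdots e^{a_{i,\tau}}$. An initial segment of times is a union of dyadic intervals of distinct lengths, so $\|R_{i,\tau}-I\|=O(\alpha_i)$. Since $\sum b_\tau=0$, inequality (9) also gives $\|R_{i,L}-I\|\le(2\ell+1)\alpha_i^2$.

*Step 3: changing basis.* With $R_\tau=\bigotimes_iR_{i,\tau}$ and $R_0=I$,

$$\Theta(s)=\operatorname{Tr}\Big[\prod_{\tau=0}^{L-1}\big(R_\tau e^{H/L}R_\tau^{-1}\big)\;R_L\Big].$$

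By polar decomposition, $R_\tau$ is a unitary times $e^B$, where $B=\sum_iB_i$ and $B_i$ is a Hermitian one-site operator of norm $O(\alpha_i)$. In the commutator expansion of $e^BHe^{-B}$, the terms of odd order are anti-Hermitian. A term of $H$ on sites $i,j$ therefore has its Hermitian part changed by $O(\alpha_i^2+\alpha_j^2)$ times its norm, and one-site terms behave likewise. Hence

$$\|\operatorname{Re}(e^BHe^{-B})-H\|=O\Big(\beta\sum_i\alpha_i^2\Big).$$

By (1) and (2), $|\Theta(s)|\le Z\exp(O((\beta+\ell)\sum_i\alpha_i^2))\le3Z$.

Define $\widetilde Y(-s^2)=\mathbb E[\mathbf 1_{\rm good}\,\Theta(s)]$. The symmetry $b\mapsto-b$ makes the right side even in $s$, so $\widetilde Y$ is holomorphic. For imaginary $s$, the fields that are not good contribute at most $\frac12e^{-P^2}Z$. The lemma follows. □

### 5.3 Evaluating One Guess

**Lemma 5.3.** *For $\kappa\in[\beta,2\beta]$ and $|z|\le n^2$, we can compute $\operatorname{Tr}e^{H_{\kappa,z}}$ to relative error $\epsilon'$ in time $\exp(\mathrm{poly}(P,\log(1/\epsilon')))$.*

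*Proof.* Put $d_k=\kappa-\lambda_k\in[0,3\beta]$. For $y\in\mathbb R^r$ define

$$S_y=\frac12\sum_kd_k(M_k-y_k)^2\succeq0,\qquad H_y=H_{\kappa,z}+S_y,\qquad Z_y=\operatorname{Tr}e^{H_y}.$$

The coupling matrix of $H_y-sS_y$ is

$$J-\sum_k\lambda_kv_kv_k^T-s\sum_kd_kv_kv_k^T$$

with its diagonal blocks removed. Removing them at most doubles the norm, so the norm is at most $4\delta$ for $0\le s\le s_0=\delta/(3\beta)$. For $|y|\le2\sqrt{pn}$ the fields are at most $n^{10}$. So Section 4 applies to these Hamiltonians.

We first find a good center $y$. By Brouwer's theorem there is $y^*$ with $y_k^*=\langle M_k\rangle_{H_{y^*}}$ for all $k$, and $|y^*|\le\sqrt{pn}$. By (3) and Lemma 4.2,

$$\operatorname{Tr}e^{H_{\kappa,z}}\ge Z_{y^*}\exp\big(-O(\beta r\log^2n)\big).\tag{10}$$

On the ball $|y|\le2\sqrt{pn}$, the function $\log Z_y$ is $O(\beta\sqrt n)$-Lipschitz. Estimate $Z_y$ to within a factor 2 on a grid of mesh $n^{-2}$ in this ball, and keep the point $y$ with the smallest estimate. Then $Z_y=O(Z_{y^*})$, so (10) also holds for $y$.

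The entire function $\phi(s)=\operatorname{Tr}e^{H_y-sS_y}$ satisfies $|\phi(s)|\le Z_y$ for $\operatorname{Re}s\ge0$, by (1). We want $\phi(1)$, and Section 4 evaluates $\phi$ on $[0,s_0]$. Map the half-plane to the disc by $x=(2s-s_0)/(2s+s_0)$, and apply Lemma 5.1 with $\gamma=s_0/2$. Its nodes correspond to points of $[s_0/2,s_0]$. By (10), an additive error of $\epsilon'Z_y\exp(-\mathrm{poly}(P))$ is enough. □

### 5.4 Proof of Theorem 1.3

Apply Lemma 5.1 to $\widetilde Y$ with $x=0$ and $\gamma=1/2$. It uses $O(P)$ nodes and amplifies errors by $e^{O(P)}$. By Lemma 5.2, it therefore suffices to compute $Y(\kappa)$ to within $e^{-P^2}Z$ at $O(P)$ points $\kappa\in[1/\mathrm{poly}(P),\kappa_0]$.

Fix such a $\kappa$. On the disc with center $2\beta$ and radius $2\beta-\kappa/2$, the function $Y$ is holomorphic, and $|Y|\le n^{O(r)}Z$ by (1) and (8). Apply Lemma 5.1 to $x\mapsto Y(2\beta-(2\beta-\kappa/2)x)$ with $\gamma=\kappa/(4\beta)$. It now suffices to compute $Y$ at $\mathrm{poly}(P)$ points of $[\beta,2\beta]$, each to within $\exp(-\mathrm{poly}(P))Z$.

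For these points, (8) lets us restrict the integral to $|z|\le n^2$. There the integrand is $n^{O(1)}Z$-Lipschitz, so a Riemann sum with $\exp(\mathrm{poly}(P))$ terms is accurate enough. Lemma 5.3 evaluates each term. □

## 6 Applications

### 6.1 Expanders and Graphs with Few Large Eigenvalues

*Proof of Theorem 1.4.* Expand the terms in the basis $\sigma^a$. The strength is $O(\beta)$, and the blocks of $J$ satisfy $\|J_{ij}\|_F\le\beta'A_{ij}$ with $\beta'=O(\beta)$. Let $\theta=(\delta/\beta')^2/2$. For a suitable $c'$, at most $k$ eigenvalues of $A$ exceed $\theta$. We bound the number of large eigenvalues of $J$ by the argument of [BRS11].

Let $\Pi$ project onto the eigenvectors of $J$ with eigenvalue above $\delta$, and let $r_+$ be its rank. Write $\Pi_{ij}=B_iB_j^T$ and $d_i=\operatorname{Tr}\Pi_{ii}$, so that $\sum_id_i=r_+$. Define $S_{ij}=\|\Pi_{ij}\|_F^2/\sqrt{d_id_j}$, with value 0 if $d_id_j=0$. This is the Gram matrix of the matrices $B_i^TB_i/\sqrt{d_i}$, so $S\succeq0$. Since $\|\Pi_{ij}\|_F^2\le d_id_j$, we have $\operatorname{Tr}S\le r_+$ and $\|S\|_F^2\le r_+$. By Cauchy–Schwarz and $\|A\|\le1$,

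$$\delta r_+\le\operatorname{Tr}J\Pi\le\beta'\sum_{i,j}A_{ij}\|\Pi_{ij}\|_F\le\beta'\sqrt{r_+\operatorname{Tr}AS}.$$

Hence $2\theta r_+\le\operatorname{Tr}AS\le\theta r_+ +\sqrt{kr_+}$, and so $r_+\le k/\theta^2$. The same holds for $-J$. Theorem 1.3 now applies with $r\le2k/\theta^2$. □

### 6.2 Thermal Averages

Under the hypotheses of Theorem 1.3 or 1.4, let $O$ be a Hermitian operator on at most two sites with $\|O\|\le1$. The function $\log\operatorname{Tr}e^{H+sO}$ has derivative $\langle O\rangle_H$ at 0, and its second derivative lies in $[0,1]$. Adding $sO$ with $|s|\le1$ increases the strength and the number of large eigenvalues by at most a constant. A difference quotient therefore gives $\langle O\rangle_H$ to within $\epsilon$, with a time bound of the same form.

## 7 $\mathcal{NP}$-hardness Results

The spectral hypotheses cannot be dropped, even for classical Hamiltonians on graphs of large degree.

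There is a constant $\gamma>0$ such that estimating the maximum fraction $f$ of cut edges in a 3-regular graph to within $\gamma$ is $\mathcal{NP}$-hard [BK99]. Replace each vertex of such a graph by $b$ copies and each edge by a complete bipartite graph, for any polynomially bounded $b$. The new graph has $n$ vertices and degree $\Delta=3b$. By multilinearity, it has the same $f$. Let

$$H=-\frac\beta\Delta\sum_{\{i,j\}\in E}\sigma_i^z\sigma_j^z,$$

where $\sigma^z=\mathrm{diag}(1,-1)$. The largest eigenvalue of $H$ is $\beta n(f-1/2)$, and $\log Z$ exceeds it by at most $n\log2$. An estimate of $\log Z$ to within $n$ thus determines $f$ to within $2/\beta$. For $\beta=2/\gamma$ this is $\mathcal{NP}$-hard.

These instances have constant strength and $\|J\|\le\beta$. So, unless $\mathcal{NP}$ has quasi-polynomial algorithms, Theorem 1.4 cannot hold without its dependence on $k$, and $\delta$ in Theorem 1.2 cannot be replaced by a large constant.

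## 8 Conclusion

Guessing and linearization work on non-dense quantum instances whose coupling matrix has few large eigenvalues. At bounded strength, the additive error of the dense method can be removed at quasi-polynomial cost.

The main open question is whether $\delta$ can be a small constant, which would bring expanders of constant degree within reach. Two of our four logarithms come from Lemma 4.1, and two from Lemma 3.5. Improving these lemmas would not be enough, because Lemma 3.3 separately requires $\|Q\|=O(1/\log n)$. It would also be interesting to obtain polynomial running time, and to find the right spectral condition for terms on three or more sites.
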